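\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\hw}{\hat{\mathbf w}}
\newcommand{\ws}{\mathbf w^*}
\newcommand{\hA}{\hat A}
\newcommand{\hk}{\hat\kappa}
\newcommand{\cE}{\mathcal E}

\title{Sharp consistency conditions and a phase transition\\ for adaptively weighted Fisher's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combining p-values is a standard way to pool studies in meta-analysis. The adaptively weighted (AW) Fisher's method also gives each study a weight, $0$ or $1$, which is read as an estimate of whether the study has an effect. These weights are known to be consistent when the studies are independent and their number $K$ is fixed. In this paper, we give a necessary and sufficient condition for consistency that allows any number of studies and any distribution of the non-null p-values, with finite-sample bounds that identify the leading constant of the error probability. Under exact slope assumptions, the weights are consistent if and only if the number of null studies is of smaller order than the average sample size. We also determine the worst-case error probability under arbitrary dependence. When consistency fails, the number of falsely selected studies has a phase transition. For a fixed number of non-null studies it is bounded below a critical point, of order $(K/\log K)^{2/3}$ at that point, and proportional to $K$ above it. Finally, we find when the AW-Fisher test keeps the optimal Bahadur slope.

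\medskip\noindent
\textsc{Key words:} adaptive weights; asymptotic Bahadur optimality; combining p-values; consistency; meta-analysis; phase transition.
\end{abstract}

\section{Introduction}

Meta-analysis pools the evidence from studies that address a common question. When their effect sizes are not on a common scale, as often happens with omics data, one combines p-values, for instance by the methods of Fisher (1925), Tippett (1931) or Stouffer et al.\ (1949). These methods test whether some study has an effect, but do not say which. The adaptively weighted (AW) Fisher's method of Li and Tseng (2011) addresses this second question. It finds the subset of studies with the smallest Fisher p-value and gives weight $1$ to its members.

The interpretation of the weights rests on the main theorem of Fang et al.\ (2019). For a fixed number $K$ of independent studies, whose non-null p-values decay exponentially in the average sample size $n$, they showed that the weights are consistent and that a null study is selected at rate $O(1/n)$. They deduced that the test is asymptotically Bahadur optimal (ABO). Fang, Chang and Tseng (2024) treated both properties for a range of modified Fisher's methods, again for independent studies and fixed $K$. Huo et al.\ (2020) developed fast algorithms for $K$ up to $100$ and a bootstrap index of the variability of the weights. We know of no consistency theory for the weights that covers growing $K$ or dependent studies.

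An example shows why $K$ matters. In a mouse metabolism data set, Huo et al.\ (2020) report one probe with p-values $(0.000391,0.0962,0.00211)$ and weights $(1,1,1)$, and another with p-values $(0.000356,0.1026,0.00206)$ and weights $(1,0,1)$. The method thus acts as if it had a cutoff near $0.1$. This cutoff makes no allowance for multiplicity. If the two small p-values of the second probe are combined with $20$ independent null studies, Theorem~\ref{thm:main} below shows that the weights are wrong with probability above $0.8$.

In this paper, we determine when the weights are consistent and how they fail. Suppose there are $s$ non-null and $N$ null studies, and let $T$ be the sum of $-\log p_k$ over the non-null studies. Under exact slope assumptions, $T$ is of order $ns$ and the results are as follows.
\begin{enumerate}
\item[(1)] For independent studies, the weights are consistent if and only if $sN/T\to0$, and $sN/T$ is then the conditional error probability to first order. This is a special case of Theorem~\ref{thm:main}, which needs no exact slopes.
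\item[(2)] Under the least favorable dependence, the error probability is $\min\{1,(s+e^{-1}\log K)N/T\}$ up to a vanishing term (Theorem~\ref{thm:dep}).
\item[(3)] The number of falsely selected studies has a phase transition at $N/T=1$ (Theorem~\ref{thm:phase}).
\item[(4)] For bounded $N/T$, the test keeps the optimal slope if and only if $N/T\to0$ (Theorem~\ref{thm:abo}).
\end{enumerate}

The proofs show that the weights behave like the procedure of Benjamini and Hochberg (1995) run at a level chosen by the data. Several ideas therefore come from multiple testing. Abramovich et al.\ (2006) linked that procedure to the optimization of a penalized criterion, and Chi (2007) studied its critical level. We use the identity of Simes (1986), and the inequality and extremal construction of Hommel (1983). The factors $e$ and $\log K$ in (2) are related to those in Vovk and Wang (2020) for geometric and harmonic means of dependent p-values.

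Section 2 reviews the method and shows that it is a thresholding rule. Section 3 treats consistency, Section 4 the phase transition and Section 5 Bahadur optimality. Section 6 works out the normal model, and Section 7 concludes.

\section{Adaptively weighted Fisher's method}

Let study $k$ have effect size $\theta_k$ and p-value $p_k\in(0,1)$, and put $X_k=-\log p_k$, $k=1,\dots,K$. The null hypothesis is that all $\theta_k$ are zero. For $j\ge1$ define
\[
G_j(t)=-\log P(\chi^2_{2j}>2t)=t-\log R_j(t),\qquad R_j(t)=\sum_{i=0}^{j-1}\frac{t^i}{i!}.
\]
Fisher's method applied to a nonempty set $A$ of studies has p-value $e^{-\ell(A)}$, where $\ell(A)=G_{|A|}(\sum_{k\in A}X_k)$. The AW-Fisher statistic and weights are
\[
\ell^*=\max_{A\ne\emptyset}\ell(A),\qquad \hA=\argmax_{A\neq\emptyset}\ell(A),\qquad \hat w_k=1\{k\in\hA\}.
\]
Ties are resolved in favor of smaller sets, and then by any fixed rule.

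The first lemma bounds the effect of adding one study to a set of size $j$.

\begin{lemma}\label{lem:step}
For $j\ge1$ and $t,x>0$, the increment $\Delta_j(t,x)=G_{j+1}(t+x)-G_j(t)$ satisfies
\[
x-\log\Big(1+\frac tj\Big)-\frac{jx}{t}\ \le\ \Delta_j(t,x)\ <\ x-\log\frac tj-\frac{jx}{j+t+x}.
\]
\end{lemma}

\begin{proof}
Comparing terms gives $v/j<R_{j+1}(v)/R_j(v)\le1+v/j$ for $v>0$. Since $R_{j+1}'=R_j$,
\[
\Delta_j(t,x)=x-\log\frac{R_{j+1}(t)}{R_j(t)}-\int_t^{t+x}\frac{R_j(v)}{R_{j+1}(v)}\,dv .
\]
Both bounds follow.
\end{proof}

For $m>0$ let
\[
\pi(m)=\frac1{1+m}\exp\left[-\min\left\{1,\frac{1+\log(1+m)}{m}\right\}\right].
\]
Then $\pi(m)\ge1/\{e(1+m)\}$, and $m\pi(m)=1+O(m^{-1}\log m)$ as $m\to\infty$. The next lemma says that the method thresholds the p-values at about the reciprocal of the average selected $X_k$.

\begin{lemma}\label{lem:thr}
The set $\hA$ consists of the $|\hA|$ smallest p-values. If $m$ is the mean of $X_k$ over $\hA$, then
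\[
\{k:p_k<\pi(m)\}\ \subseteq\ \hA\ \subseteq\ \{k:p_k<1/m\}.
\]
\end{lemma}

\begin{proof}
The first claim, which underlies the algorithm of Huo et al.\ (2020), holds because each $G_j$ is strictly increasing. Write $j=|\hA|$ and $t=jm$.

If $k\notin\hA$, then $X_k\le m$ and $\Delta_j(t,X_k)\le0$. Lemma~\ref{lem:step} gives $X_k\le\log(1+m)+X_k/m$. Hence $X_k\le 1+\log(1+m)$, and so $X_k/m\le\min[1,\{1+\log(1+m)\}/m]$. Substituting back gives $p_k\ge\pi(m)$.

Let $x$ be the smallest $X_k$ in $\hA$. If $j=1$, then $x=m>\log m$. If $j\ge2$, then $(t-x)/(j-1)\ge m$, so $0\le\Delta_{j-1}(t-x,x)<x-\log m$.
\end{proof}

\section{Consistency of the weight estimates}

Let $S=\{k:\theta_k\ne0\}$, let $\ws$ be its indicator vector, and put $s=|S|$ and $N=K-s$. Since $\hA$ is never empty, we assume $s\ge1$. All of these may depend on the average sample size $n\to\infty$. The weights are \emph{consistent} if $P(\hw=\ws)\to1$. Write $\mathbf p_S=(p_k)_{k\in S}$ and
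\[
T=\sum_{k\in S}X_k,\qquad M=T/s,\qquad p_{\max}=\max_{k\in S}p_k .
\]
We use two conditions.
\begin{itemize}
\item[(C1)] The null p-values are independent and uniform on $(0,1)$, and are independent of $\mathbf p_S$.
\item[(C2)] $\max_{k\in S}|2X_k/n-\lambda_kc_k|\to0$ in probability, where the numbers $\lambda_kc_k$ lie in a fixed compact subset of $(0,\infty)$.
\end{itemize}
Here $\lambda_k$ is the relative sample size and $c_k$ the exact slope of study $k$. For fixed $K$, (C2) is the exact slope assumption of Fang et al.\ (2019). Under (C2) we set
\[
C=\sum_{k\in S}\lambda_kc_k,\qquad \kappa_n=\frac{2N}{nC}.
\]
Then $T=\{1+o_P(1)\}nC/2$, and $s\kappa_n$ is of exact order $N/n$.

Let $U_1\le\dots\le U_N$ be the ordered null p-values, $Y_i=-\log U_i$ and $Z_r=Y_1+\dots+Y_r$. The value of $\ell$ on $S$ together with the $r$ most significant null studies is
\[
F(r)=G_{s+r}(T+Z_r),\qquad 0\le r\le N.
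\]
Finally, let $\cE$ be the event that the method, applied to $\mathbf p_S$ alone, keeps all $s$ studies. Part (i) of the next lemma describes $\cE$ up to a constant factor in $p_{\max}$.

\begin{lemma}\label{lem:red}
\emph{(i)} $\{p_{\max}<e^{-2}/(1+M)\}\subseteq\cE\subseteq\{p_{\max}<1/M\}$.

\emph{(ii)} Let $g_r=\{s(s+1)\cdots(s+r-1)\}^{1/r}$. If $\cE$ holds and $\hA\ne S$, then for some $1\le r\le N$,
\[
TU_r<s+r-1\qquad\text{and}\qquad T(U_1\cdots U_r)^{1/r}<g_r .
\]
\end{lemma}

\begin{proof}
(i) The second inclusion is Lemma~\ref{lem:thr} applied to $\mathbf p_S$. For the first, order the non-null $X_k$ as $x_1\ge\dots\ge x_s$, with partial sums $t_i$. We have $ix_{i+1}\le t_i$ and $1+t_i/i\le(1+M)s/i$. By Lemma~\ref{lem:step}, for $1\le j<s$,
\[
G_s(T)-G_j(t_j)\ge\sum_{i=j}^{s-1}\{x_s-1-\log(1+M)-\log(s/i)\}.
\]
The mean of $\log(s/i)$ over $j\le i<s$ is largest when $j=1$. It is then at most $1$, because $s^{s-1}/(s-1)!=\prod_{i<s}(1+1/i)^i\le e^{s-1}$. The sum is therefore positive when $x_s>2+\log(1+M)$.

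(ii) The hypotheses force $N\ge1$. If $TU_1<s$, take $r=1$. Otherwise $p_{\max}<1/M\le U_1$ by (i). Lemma~\ref{lem:thr} and $\cE$ then show that $\hA$ consists of $S$ and the $r$ most significant null studies, for some $r\ge1$. Thus $F(r)\ge F(r-1)$ and $F(r)\ge F(0)$. By Lemma~\ref{lem:step}, $F(i)-F(i-1)<\log\{(s+i-1)/(TU_i)\}$ for every $i$, which gives both inequalities.
\end{proof}

We can now characterize consistency. No assumption is made on $s$, on $N$, or on the joint distribution of the non-null p-values.

\begin{theorem}\label{thm:main}
Assume \emph{(C1)}. Outside $\cE$ we have $\hw\ne\ws$, and on $\cE$,
\begin{equation}\label{eq:main}
1-\{1-\pi(M)\}^N\ \le\ P(\hw\ne\ws\mid\mathbf p_S)\ \le\ \frac NM .
\end{equation}
For $N\ge1$, the ratio of the two bounds tends to $1$ as $N/M\to0$. The weights are consistent if and only if $P(\cE)\to1$ and $N/M\to0$ in probability.
\end{theorem}

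\begin{proof}
If $\hA=S$, then $\cE$ holds, and by Lemma~\ref{lem:thr} every null p-value is at least $\pi(M)$. This proves the first claim and the lower bound.

On $\cE$, Lemma~\ref{lem:red}(ii) shows that an error requires $U_r<(s+r-1)/T\le r/M$ for some $r$. For independent uniform variables and $\alpha\le1$, Simes (1986) showed that $P(U_r\le r\alpha/N\text{ for some }r)=\alpha$. Taking $\alpha=N/M$ gives the upper bound, which is trivial if $N/M>1$.

If $N\ge1$ and $N/M\to0$, then $M\to\infty$ and $M\pi(M)\to1$. The lower bound is at least $N\pi(M)\{1-N\pi(M)/2\}$, so the ratio tends to $1$.

Sufficiency of the two conditions follows from \eqref{eq:main} by bounded convergence. Conversely, consistency implies $P(\cE)\to1$ and, by the lower bound, $N\pi(M)\to0$ in probability. Hence $N/(1+M)\to0$ in probability. As $N$ is an integer, $N/M\to0$ in probability.
\end{proof}

\begin{corollary}\label{cor:slope}
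Under \emph{(C1)} and \emph{(C2)}, the weights are consistent if and only if $N=o(n)$. If $1\le N=o(n)$, then
\[
P(\hw\ne\ws\mid\mathbf p_S)=\{1+o_P(1)\}\,\frac{2sN}{nC}.
\]
\end{corollary}

\begin{proof}
With probability tending to one, $M$ is of exact order $n$ and $p_{\max}$ is exponentially small in $n$. So $P(\cE)\to1$ by Lemma~\ref{lem:red}(i), and Theorem~\ref{thm:main} applies.
\end{proof}

Theorem 1 of Fang et al.\ (2019) is the sufficiency part of Corollary~\ref{cor:slope} for fixed $K$. We next drop (C1). Dependence arises, for example, when studies share control samples.

\begin{theorem}\label{thm:dep}
Fix distributions of $\mathbf p_S$ that satisfy \emph{(C2)}, and put $\Lambda_n=\kappa_n(s+e^{-1}\log K)$. Then
\[
\sup P(\hw\ne\ws)=\min(1,\Lambda_n)+o(1),
\]
where the supremum is over all joint distributions of the $K$ p-values under which $\mathbf p_S$ has the given distribution and each null p-value is uniform. In particular, the weights are consistent under every form of dependence if and only if $N(1+s^{-1}\log K)=o(n)$.
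\end{theorem}

\begin{proof}
Passing to subsequences, we may assume $\Lambda_n\to\Lambda\in[0,\infty]$. If $\Lambda>0$, then $K\to\infty$. As in Corollary~\ref{cor:slope}, $P(\cE)\to1$. Fix $\epsilon\in(0,1)$.

First, we prove the upper bound, for which we may assume $\Lambda<1$. Let $t=(1-\epsilon)nC/2$ and $v_i=tU_i$, so that $P(T\ge t)\to1$. Since $\log(g_r/r)\le\int_0^1\log(s/r+x)\,dx$, there is an integer $D=D(\epsilon)$ such that $g_r\le(1+\epsilon)r/e$ whenever $r\ge Ds$.

For $0=\alpha_0\le\alpha_1\le\dots\le\alpha_d$ and $d\le N$, Hommel's inequality reads
\[
P(U_i\le\alpha_i\text{ for some }i\le d)\le N\sum_{i=1}^d\frac{\alpha_i-\alpha_{i-1}}{i}.
\]
Indeed, if $\psi=1/i$ on $(\alpha_{i-1},\alpha_i]$ and $\psi=0$ elsewhere, the event implies $\sum_{k\notin S}\psi(p_k)\ge1$, and Markov's inequality applies. Hence the event $\mathcal B$ that $v_i<s+i-1$ for some $i\le\min(N,Ds)$ has probability at most $(N/t)\{s+\log(Ds)\}$.

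Suppose that $\cE$ holds, $T\ge t$, $\hA\ne S$ and $\mathcal B$ fails. The index $r$ of Lemma~\ref{lem:red}(ii) then exceeds $Ds$, and $s\le v_1\le\dots\le v_r\le K$. By the inequality of arithmetic and geometric means,
\[
\sum_{k\notin S}\frac{1\{s\le tp_k\le K\}}{tp_k}\ \ge\ \sum_{i=1}^r\frac1{v_i}\ \ge\ \frac r{g_r}\ \ge\ \frac e{1+\epsilon}.
\]
The left side has mean at most $(N/t)\log K$. Markov's inequality now gives, uniformly over the joint distributions,
\[
P(\hw\ne\ws)\le\frac{\kappa_n}{1-\epsilon}\left\{s+\log(Ds)+\frac{1+\epsilon}{e}\log K\right\}+o(1).
\]
The term $\kappa_n\log(Ds)$ tends to zero, since it is always $O(\Lambda_n)$ and is $o(\Lambda_n)$ when $K\to\infty$. Letting $\epsilon\to0$ proves the upper bound.

Second, we prove the lower bound, for which we may assume $\Lambda>0$. Let $N'$ be the largest integer not exceeding $N$ for which $2N'\{s+e^{-1}\log(s+N')\}/(nC)\le1$. Then $N'=O(n)$, and raising $N'$ by one changes this quantity by $O(n^{-1}\log n)$, so it tends to $\min(1,\Lambda)$. A set that beats $S$ still does so when further studies are added. We may therefore replace $N$ by $N'$ and assume $0<\Lambda\le1$. Then $K\to\infty$ and $\kappa_n\to0$.

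Now let $t=(1+\epsilon)nC/2$ and $\alpha_0=0$, and for $1\le r\le N$ let
\[
\alpha_r=\frac{(1-\epsilon)\max(s,r/e)}{t},\qquad q_r=\frac{N(\alpha_r-\alpha_{r-1})}{r}.
\]
We have $\alpha_N\to0$ and
\[
\sum_{r=1}^Nq_r=\frac{(1-\epsilon)N}{t}\left\{s+e^{-1}\log(K/s)+O(1)\right\}\to\frac{1-\epsilon}{1+\epsilon}\,\Lambda<1 .
\]
Generate the null p-values independently of $\mathbf p_S$ as follows. With probability $q_r$, choose a uniformly random set $A$ of $r$ null studies and draw their p-values uniformly from $(\alpha_{r-1},\alpha_r]$. With the remaining probability, let $A$ be empty. Draw all other null p-values uniformly from $(\alpha_N,1)$. A given null p-value falls in $(\alpha_{r-1},\alpha_r]$ with probability $q_rr/N=\alpha_r-\alpha_{r-1}$, so it is uniform on $(0,1)$.

With probability tending to one, $t/2\le T\le t$. Suppose this holds and $|A|=r\ge1$, and put $x=-\log\alpha_r$. Applying Lemma~\ref{lem:step} $r$ times,
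\[
\ell(S\cup A)-\ell(S)\ \ge\ G_{s+r}(T+rx)-G_s(T)\ \ge\ r\left\{x-\log\frac T{g_r}-\frac{(s+r)(1+2x)}{T}\right\}.
\]
Because $g_r\ge\max(s,r/e)$, we have $x-\log(T/g_r)\ge-\log(1-\epsilon)>0$. The last term in braces is $O\{\alpha_r\log(1/\alpha_r)\}$, which tends to zero uniformly in $r$. Thus $\hA\neq S$ for large $n$, and $P(\hw\ne\ws)\ge\sum_r q_r-o(1)$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Phase transition of the weight estimates}

We return to independent null studies and describe the number $V=|\hA\setminus S|$ of false selections outside the range of consistency. For $m>1$ let
\[
\tau(m)=\frac{m\log m}{m-1},\qquad h(m)=e^{-\tau(m)}\{m-1-\tau(m)\}.
\]
Let $\Psi(j,t)=t-j-j\log(t/j)$ for $t\ge j>0$, with $\Psi(j,t)=0$ for $t<j$ and $\Psi(0,t)=t$. The function $\Psi$ is continuous on $[0,\infty)^2$ and homogeneous of degree one. Put $z(u)=u(1-\log u)$, with $z(0)=0$.

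\begin{lemma}\label{lem:psi}
For integers $j\ge1$ and $t>0$, we have $0\le G_j(t)-\Psi(j,t)\le1+\log\max(t,j)$.
\end{lemma}

\begin{proof}
Let $t\ge j$. The lower bound is Chernoff's bound for the gamma distribution. The upper bound follows from $R_j(t)\ge t^{j-1}/(j-1)!\ge(et/j)^j/(et)$, where we used $j!\le e\sqrt j\,(j/e)^j$. For $t<j$, use $0\le G_j(t)\le G_j(j)$.
\end{proof}

\begin{lemma}\label{lem:var}
The function $h$ increases strictly from $-1/e$ to $1$. For $\kappa\in(0,\infty]$, the function $f(u)=\Psi\{u,\kappa^{-1}+z(u)\}$ has on $[0,1]$ the unique maximizer
\[
u_\kappa=\begin{cases}0,&\kappa\le1,\\ \exp[-\tau\{h^{-1}(1/\kappa)\}],&\kappa>1.\end{cases}
\]
\end{lemma}

\begin{proof}
Put $d=m-1-\log m$, so that $0<d\le(m-1)^2/m$. Then $\tau'=d/(m-1)^2$, and $\tau$ increases strictly from $1$ to $\infty$. Also $m-\tau=md/(m-1)$, so
\[
e^{\tau}h'=1-\tau'(m-\tau)=1-\frac{md^2}{(m-1)^3}\ge\frac1m>0 .
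\]
The limits of $h$ at $1$ and $\infty$ are immediate.

For $0<u<1$ let $y=-\log u$ and $m(u)=e^y/\kappa+1+y>1$. Differentiation gives
\[
f'(u)=\{1-1/m(u)\}\,[\,y-\tau\{m(u)\}\,].
\]
This is negative if $y\le1$. If $y>1$, it has the sign of $\tau^{-1}(y)-m(u)$, which is the sign of $h\{\tau^{-1}(y)\}-1/\kappa$. As $u$ increases from $0$ to $1/e$, the quantity $h\{\tau^{-1}(y)\}$ decreases strictly from $1$ to $-1/e$. So $f'$ is negative throughout if $\kappa\le1$. If $\kappa>1$, it changes sign once, from positive to negative, at $u_\kappa$.
\end{proof}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $B$ be a standard Brownian motion.

\begin{theorem}\label{thm:phase}
Assume \emph{(C1)}, \emph{(C2)}, $\log K=O(n)$ and $\kappa_n\to\kappa\in[0,\infty]$. Then $P(S\subseteq\hA)\to1$, and the following hold.
\begin{itemize}
\item[\emph{(a)}] If $s$ is fixed and $0<\kappa<1$, then $V$ converges in distribution to the almost surely finite variable
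\[
\argmax_{r\ge0}\ \sum_{i=1}^r\log\frac{\kappa(s+i-1)}{\Gamma_i}.
\]
If $s\to\infty$ and $s\kappa_n\to\nu\in(0,\infty)$, then $V$ converges in distribution to $\mathrm{Poisson}(\nu)$.
\item[\emph{(b)}] If $s\kappa_n\to\infty$ and $\kappa<1$, the false discovery proportion satisfies $V/(s+V)=\{1+o_P(1)\}\kappa_n$.
\item[\emph{(c)}] If $\kappa>0$, then $V/N\to u_\kappa$ in probability. The limit is positive exactly when $\kappa>1$.
\item[\emph{(d)}] Let $s$ be fixed, $\kappa=1$ and $b=(3N/\log N)^{2/3}$. If $b^{1/2}(N/T-1)\to\gamma\in\mathbb R$ in probability, then $V/b$ converges in distribution to
\[
\argmax_{x\ge0}\left\{\gamma x-x^2+\int_0^x\frac{B(v)}v\,dv\right\},
\]
which is almost surely unique, finite and positive.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\max_{k\le K}X_k=O_P(n+\log K)=O_P(n)$. So in Lemma~\ref{lem:thr}, $1/\pi(m)=O_P(n)$, while $p_{\max}$ is exponentially small. Hence $P(S\subseteq\hA)\to1$. We work on this event, on which $V$ maximizes $F$.

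In every case $N\to\infty$. Represent $U_i=\Gamma_i/\Gamma_{N+1}$, with $(\Gamma_i)$ independent of $\mathbf p_S$, and put $\hk=\Gamma_{N+1}/T=\{1+o_P(1)\}\kappa_n$. With $m=(T+Z_V)/(s+V)$, Lemma~\ref{lem:thr} gives
\begin{equation}\label{eq:sand}
\Gamma_V<\frac{\hk(s+V)}{1+Z_V/T}\quad\text{if }V\ge1,\qquad\qquad U_{V+1}\ge\pi(m)\quad\text{if }V<N.
\end{equation}

(a) In both cases $N$ and $M$ are of order $n$, $\hk s=O_P(1)$, and $\hk$ has a limit less than $1$. Since $\Gamma_r/r\to1$, \eqref{eq:sand} shows that $V=O_P(1)$. For fixed $i$ we have $Y_i=O_P(\log n)$, so Lemma~\ref{lem:step} gives
\[
F(i)-F(i-1)=\log\frac{\hk(s+i-1)}{\Gamma_i}+o_P(1).
\]
This converges to $\log\{\kappa(s+i-1)/\Gamma_i\}$ in the first case and to $\log(\nu/\Gamma_i)$ in the second. Almost surely, the partial sums of these limits are distinct and tend to $-\infty$. As $V$ is tight, it converges to their maximizer. In the second case the maximizer is $\#\{i:\Gamma_i<\nu\}$, which is Poisson with mean $\nu$.

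(b) Let $r_n=\lceil2s\kappa_n/(1-\kappa)\rceil\to\infty$. For $r\ge r_n$ we have $\hk(s+r)/r\le(1+\kappa)/2+o_P(1)$, whereas $\Gamma_r/r\to1$ uniformly in such $r$. By \eqref{eq:sand}, $P(V<r_n)\to1$. Now $r_n=O(s)$, and $N/r_n$ is of order $n$. Therefore
\[
E(Z_{r_n})=\sum_{i=1}^N\frac{\min(i,r_n)}{i}\le r_n\{1+\log(N/r_n)\}=O(s\log n).
\]
It follows that $Z_V/T\to0$ and $m\to\infty$ in probability. The second inequality in \eqref{eq:sand} becomes $\Gamma_{V+1}\ge\{1+o_P(1)\}\kappa_n(s+V)$, which forces $V\to\infty$ in probability. Then $\Gamma_V/V$ and $\Gamma_{V+1}/V$ tend to $1$, and the two inequalities together give $V=\{1+o_P(1)\}\kappa_n(s+V)$.

(c) Here $T/N\to1/\kappa$ and $s/N\to0$. By the law of large numbers, $Z_{\lfloor uN\rfloor}/N\to\int_0^u(-\log v)\,dv=z(u)$ for each $u$. The convergence is uniform on $[0,1]$, since both sides are nondecreasing and $z$ is continuous. Lemma~\ref{lem:psi} then gives
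\begin{equation}\label{eq:lln}
\max_{0\le r\le N}|F(r)/N-f(r/N)|\to0\quad\text{in probability.}
\end{equation}
The claim follows because $f$ is continuous and has the unique maximizer $u_\kappa$.

(d) Fix $D>0$. Note that $(\log N)/(3N)=b^{-3/2}$, $b/N=o(b^{-1/2})$ and $\log(N/b)\sim(\log N)/3$. Also $b^{1/2}\log\hk\to\gamma$ in probability, because $\Gamma_{N+1}/N=1+O_P(N^{-1/2})$.

First, we find the limit of $F$. Since $\sup_i|\log(\Gamma_i/i)|<\infty$ almost surely, $Y_i=\log(N/b)+\log(b/i)+O_P(1)$ uniformly in $i$. For $i\le Db$, both $i|\log(b/i)|$ and $\sum_{l\le i}|\log(b/l)|$ are $O(b)$. Hence, uniformly in $i\le Db$,
\begin{equation}\label{eq:drift}
\frac{iY_i}{T}=ib^{-3/2}+o_P(b^{-1/2}),\qquad \frac{Z_i}{T}=ib^{-3/2}+o_P(b^{-1/2}).
\end{equation}
Apply Lemma~\ref{lem:step} with $j=s+i-1$, $t=T+Z_{i-1}$ and $x=Y_i$. The increment differs from $x-\log(t/j)-jx/t$ by at most $j/t+jx(j+x)/t^2=o_P(b^{-1/2})$. So, uniformly in $i\le Db$,
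\[
F(i)-F(i-1)=\log\hk+\log\frac{s+i-1}{i}-\log\frac{\Gamma_i}{i}-2ib^{-3/2}+o_P(b^{-1/2}).
\]
The second term sums to $O(\log b)$. Replacing $\log(\Gamma_i/i)$ by $\Gamma_i/i-1$ changes the sum by at most $O_P(1)\sum_{i\le Db}(\Gamma_i/i-1)^2=O_P(\log b)$. Thus, uniformly in $0\le x\le D$,
\[
\frac{F(\lfloor bx\rfloor)-F(0)}{b^{1/2}}=\gamma x-x^2+b^{-1/2}\sum_{i\le bx}\frac{i-\Gamma_i}{i}+o_P(1).
\]
The term involving the sum converges weakly, in the uniform norm on $[0,D]$, to $J(x)=\int_0^xB(v)v^{-1}dv$. To see this, apply Donsker's theorem to the terms with $i>\delta b$. The other terms have expected absolute sum at most $b^{-1/2}\sum_{i\le\delta b}i^{-1/2}\le2\delta^{1/2}$, the same bound holds for $E\int_0^\delta|B(v)|v^{-1}dv$, and we may let $\delta\to0$.

Second, we show that $V/b$ is tight. If $V>Db$, then $Z_V\ge Z_{\lfloor Db\rfloor}$, so \eqref{eq:sand} and \eqref{eq:drift} give
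\[
\Gamma_V/V<1-\{D-\gamma+o_P(1)\}b^{-1/2}.
\]
The sequence $\Gamma_r/r$ is a reversed martingale with mean $1$ and variance $1/r$. For $D>2|\gamma|$, Doob's inequality yields
\[
P(V>Db)\le P\Big(\sup_{r>Db}|\Gamma_r/r-1|\ge\tfrac12Db^{-1/2}\Big)+o(1)\le4D^{-3}+o(1).
\]

Third, we examine the limit process. It is continuous, and tends to $-\infty$ because $J(x)=o(x)$ almost surely. A continuous Gaussian process on $[0,\infty)$ whose increments all have positive variance has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). By scaling, $P\{J(x)>x^{1/2}\}$ is a positive constant. Blumenthal's zero-one law then shows that almost surely $J(x)>x^{1/2}$ for some arbitrarily small $x$, so the maximizer is not $0$.

Weak convergence on compact sets, tightness of $V/b$ and uniqueness of the limiting maximizer give the claim, by the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2).
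\end{proof}

The root of $h$ is about $2.537$, so $u_\infty\approx0.215$. When null studies dominate, the method therefore gives weight $1$ to about $21.5\%$ of them.

\section{The asymptotic Bahadur optimality of AW-Fisher's method}

Bahadur (1967) compared tests by the exponential rate of decay of their p-values. For fixed $K$, Fisher's method has exact slope $C$, and this is optimal (Littell and Folks, 1971, 1973). For general $K$, we say that a combined p-value $p$ has \emph{full slope} if $-2\log p\ge\{1-o_P(1)\}nC$. Let $P_0$ be the distribution under which all $K$ p-values are independent and uniform. The AW-Fisher p-value is $p_{AW}=P_0(\ell^*\ge\ell^*_{obs})$. The next theorem shows that full slope does not require consistent weights, since it persists when $n\ll N\ll ns$.

\begin{theorem}\label{thm:abo}
Under the assumptions of Theorem~\ref{thm:phase} with $\kappa<\infty$, the p-value $p_{AW}$ has full slope if and only if $\kappa=0$.
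\end{theorem}

\begin{proof}
Let $\kappa=0$, so that $K=o(nC)$. The union bound gives $p_{AW}\le2^K\exp(-\ell^*_{obs})$. By Lemma~\ref{lem:psi}, $\ell^*_{obs}\ge\Psi(s,T)=\{1-o_P(1)\}T$. Hence $p_{AW}$ has full slope.

Let $\kappa>0$ and $a=1/\kappa$. Then $K/N\to1$ and $nC/(2N)\to a$. By \eqref{eq:lln}, $\ell^*_{obs}/N\to f(u_\kappa)$ in probability. We claim that there are $a'\ge0$, $\beta>1$ and $u\in(0,1)$ with
\begin{equation}\label{eq:tilt}
\Psi\{u,a'+\beta z(u)\}>f(u_\kappa)\qquad\text{and}\qquad a'':=a'+\Psi(1,\beta)<a .
\end{equation}
If $\kappa>1$, take $u=u_\kappa$ and $a'=a-(\beta-1)z(u)/2$ with $\beta$ close to $1$, and use $\Psi(1,\beta)=O\{(\beta-1)^2\}$. If $\kappa\le1$, then $f(u_\kappa)=a$. Take $a'=0$ and let $\beta_0>1$ solve $\Psi(1,\beta_0)=a$. The derivative of $\Psi\{u,\beta_0z(u)\}$ at $u=1$ is $-\log\beta_0<0$. So \eqref{eq:tilt} holds for some $u<1$ and some $\beta$ slightly below $\beta_0$.

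Let $Q$ be the distribution under which the $X_k$ are independent, $X_1-a'N$ is standard exponential, and $X_2,\dots,X_K$ are exponential with mean $\beta$. Then $N^{-1}\log(dQ/dP_0)\to a''$ in $Q$-probability. Consider the set formed by study $1$ and the $\lfloor uN\rfloor$ most significant other studies. Lemma~\ref{lem:psi} and \eqref{eq:tilt} show that, for some $\eta>0$, the event $\ell^*\ge\{f(u_\kappa)+\eta\}N$ has $Q$-probability tending to one. By change of measure, its $P_0$-probability is at least $\exp[-\{a''+o(1)\}N]$. Hence $-\log p_{AW}\le\{a''+o(1)\}N$ with probability tending to one, and $a''<a$.
\end{proof}

The loss for $\kappa>0$ is avoidable. Consider the soft-thresholded Fisher statistic $W=\sum_k(X_k-\log n)_+$ of Zhang et al.\ (2020). For $0<\rho<1$, $\log E_0(e^{\rho W})\le K\rho/\{n(1-\rho)\}=o(nC)$, while the observed value is at least $T-s\log n$. Markov's inequality with $\rho$ close to $1$ shows that this test has full slope for every finite $\kappa$.

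\section{The normal model}

Fang et al.\ (2019) examined their theorem by simulating normal data. For a common effect size, the conditions of Theorem~\ref{thm:main} can be computed explicitly, even when $s$ is so large that (C2) fails. Let $p_k=2\Phi(-|\xi_k|)$, where the $\xi_k$ are independent, $N(\mu,1)$ for $k\in S$ and $N(0,1)$ otherwise. A two-sample comparison with $n/2$ subjects per group and standardized effect $\theta$ has $\mu=\theta\sqrt n/2$. Define $\zeta$ by $\Phi(-\zeta)=\mu^{-2}$.

\begin{corollary}\label{cor:normal}
Let $\mu\to\infty$, with $s$ and $N$ arbitrary. The weights are consistent if and only if $N=o(\mu^2)$ and $s\Phi(\zeta-\mu)\to0$. If $N=o(\mu^2)$, then
\[
P(\hw=\ws)=\exp\{-s\Phi(\zeta-\mu)\}+o(1).
\]
\end{corollary}

\begin{proof}
We have $X_k=\xi_k^2/2+O\{1+\log(1+|\xi_k|)\}$, so $E|X_k-\mu^2/2|=O(\mu)$ for $k\in S$. Whatever $s$ is, it follows that $M=\{1+O_P(1/\mu)\}\mu^2/2$ and that the fraction of $k\in S$ with $X_k\le\mu^2/4$ is $O_P(1/\mu)$. By Theorem~\ref{thm:main}, it suffices to show that $P(\cE)\to e^{-\omega}$ along any subsequence with $s\Phi(\zeta-\mu)\to\omega\in[0,\infty]$.

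For fixed real $c$, the event $p_k\ge2\mu^{-2}(1+c/\mu)$ has the form $|\xi_k|\le\zeta+O\{1/(\mu\zeta)\}$. Near $\zeta-\mu$ the logarithmic derivative of $\Phi$ is $O(\mu)$, and $\zeta\sim2(\log\mu)^{1/2}\to\infty$. So for $k\in S$ this event has probability $\{1+o(1)\}\Phi(\zeta-\mu)$, and
\begin{equation}\label{eq:pmax}
P\{p_{\max}<2\mu^{-2}(1+c/\mu)\}\to e^{-\omega}.
\end{equation}
Taking $c$ large and using Lemma~\ref{lem:red}(i), we get $\limsup P(\cE)\le e^{-\omega}$.

Suppose $\omega<\infty$. Then $\log s=O(\mu^2)$, so $\max_{k\in S}X_k=O_P(\mu^2)$. Let $S'$ be the set selected from $\mathbf p_S$ alone, and $m'$ the mean of $X_k$ over $S'$. By Lemma~\ref{lem:thr}, with probability tending to one, $S'$ contains every $k\in S$ with $X_k>\mu^2/4$. Since $M\le m'\le Ms/|S'|$, we obtain $\pi(m')=2\mu^{-2}\{1+O_P(1/\mu)\}$. By Lemma~\ref{lem:thr} again, $p_{\max}<\pi(m')$ implies $\cE$. Taking $-c$ large in \eqref{eq:pmax} gives $\liminf P(\cE)\ge e^{-\omega}$.
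\end{proof}

This model also shows that the rate stated by Fang et al.\ (2019) for missing a non-null study, which here reads $O(\mu^2e^{-\mu^2/2})$, needs a correction. Take $K=s=2$ and $\mu$ large. By Lemma~\ref{lem:thr}, study $1$ has weight $0$ whenever $X_2>\mu^2/4$ and $p_1\ge8/\mu^2$. This event has probability $\exp[-\mu^2/2+\{2+o(1)\}\mu(\log\mu)^{1/2}]$, which exceeds $e^{-\mu^2/2}$ by more than any power of $\mu$. Their consistency statement is unaffected.

\section{Conclusion}

The AW-Fisher's method selects the studies whose p-values fall below a cutoff set by the average strength of the selected studies. The number of null studies does not enter this cutoff directly. Under exact slope assumptions, the weights are therefore consistent precisely when $N=o(n)$ for independent studies, and under every form of dependence precisely when $N(1+s^{-1}\log K)=o(n)$. Beyond these ranges, for independent studies, the ratio $N/T$ governs the false selections. It acts as a false discovery level while it is below $1$, and a positive fraction of all null studies is selected once it exceeds $1$.

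In practice, the bounds \eqref{eq:main} apply at any sample size. They show that the weight vector can be read as the true pattern of effects only if the number of null studies is small compared with the average of $-\log p_k$ over the non-null studies.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Annals of Statistics} \textbf{34}, 584--653.

Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. \emph{Annals of Mathematical Statistics} \textbf{38}, 303--324.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B} \textbf{57}, 289--300.

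Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. \emph{Annals of Statistics} \textbf{35}, 1409--1431.

Fang, Y., Chang, C., and Tseng, G. C. (2024). On p-value combination of independent and nonsparse signals: asymptotic efficiency and Fisher ensemble. \emph{Statistica Sinica} \textbf{34}, 2237--2263. Preprint version: arXiv:2203.11748.

Fang, Y., Tang, S., Huo, Z., Tseng, G. C., and Park, Y. (2019). Properties of adaptively weighted Fisher's method. arXiv:1908.00583.

Fisher, R. A. (1925). \emph{Statistical Methods for Research Workers}. Oliver and Boyd.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biometrical Journal} \textbf{25}, 423--430.

Huo, Z., Tang, S., Park, Y., and Tseng, G. (2020). P-value evaluation, variability index and biomarker categorization for adaptively weighted Fisher's meta-analysis method in omics applications. \emph{Bioinformatics} \textbf{36}, 524--532. Preprint version: arXiv:1708.05084.

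Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics} \textbf{18}, 191--219.

Li, J. and Tseng, G. C. (2011). An adaptively weighted statistic for detecting differential gene expression when combining multiple transcriptomic studies. \emph{Annals of Applied Statistics} \textbf{5}, 994--1019.

Littell, R. C. and Folks, J. L. (1971). Asymptotic optimality of Fisher's method of combining independent tests. \emph{Journal of the American Statistical Association} \textbf{66}, 802--806.

Littell, R. C. and Folks, J. L. (1973). Asymptotic optimality of Fisher's method of combining independent tests II. \emph{Journal of the American Statistical Association} \textbf{68}, 193--194.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} \textbf{73}, 751--754.

Stouffer, S. A., Suchman, E. A., DeVinney, L. C., Star, S. A., and Williams, R. M. (1949). \emph{The American Soldier, Vol.\ I}. Princeton University Press.

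Tippett, L. H. C. (1931). \emph{The Methods of Statistics}. Williams and Norgate.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. \emph{Biometrika} \textbf{107}, 791--808.

Zhang, H., Tong, T., Landers, J., and Wu, Z. (2020). TFisher: a powerful truncation and weighting procedure for combining p-values. \emph{Annals of Applied Statistics} \textbf{14}, 178--201.

\endgroup
\end{document}
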